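# Almost sure linear convergence and logarithmic smoothed complexity of a hybrid FR-DY conjugate gradient algorithm with bounded iterates and an integrable Lipschitz modulus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abubakar et al. proved that their hybrid FR-DY conjugate gradient method satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz. We keep the iterates in a compact subset of $\mathbb R^n$ and replace the Lipschitz constant by a $p$-integrable function, where $p\ge n$ for the Wolfe line search and $p\ge n+1$ for the Armijo-type line search. For every such objective $f$ we obtain a polynomial complexity bound, whose exponent is optimal under the Wolfe search when $n\ge2$. For almost every $v$, the iterates for $f(x)-v^Tx$ converge R-linearly to a stationary point. If $v$ has a bounded density with bounded support, the expected number of iterations with $\|g_k\|\ge\epsilon$ is $O(\log(1/\epsilon))$, with a constant that can be exponential in $n$. For $0<q<n$, this number is $O(\epsilon^{-q})$ outside a set of vectors $v$ of Hausdorff dimension at most $n-q$. Under the Wolfe search, neither this dimension bound nor the condition $p\ge n$ can be improved. No convexity or Łojasiewicz inequality is assumed.

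**Keywords:** unconstrained optimization; hybrid three-term conjugate gradient method; linear convergence; smoothed complexity; portfolio selection

## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n} f_v(x):=f(x)-v^Tx, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$. The choice $v=0$ gives the usual problem, and in portfolio selection $v$ carries the estimated returns. We write $g_k=g(x_k)-v$. A conjugate gradient (CG) method takes the steps
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.2}$$
where $\alpha_k>0$ comes from a line search and $d_k$ combines $g_k$ with $d_{k-1}$.

Abubakar, Kumam, Malik, Chaipunya and Ibrahim [1] introduced a three-term hybrid, called HTT, of the Fletcher–Reeves (FR) and Dai–Yuan (DY) methods. Assuming a bounded level set and a Lipschitz gradient, they proved $\liminf\|g_k\|=0$ for two line searches [1, Theorems 2.6 and 2.8].

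More follows from general theory. Cartis, Sampaio and Toint [5] showed that gradient-related line search methods reach $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations. Gratton, Sim and Toint [10] refined bounds of this type to $o(\epsilon^{-2})$, while Cartis, Gould and Toint [4] showed that the exponent cannot be lowered for steepest descent. Chan–Renous-Legoubin and Royer [6] and Mohammad et al. [15] gave complexity bounds for restarted CG methods. Li, Ni and Zhang [12] proved convergence of a modified CG method without Lipschitz continuity. For gradients with Hölder exponent $a$, Yashtini [18] bounded the complexity of gradient descent by $O(\epsilon^{-1-1/a})$.

Stronger conclusions need either structure or genericity. Absil, Mahony and Andrews [2] proved convergence of descent iterates for analytic objectives. When $f\in C^2$, Sard's theorem makes the stationary points of $f_v$ nondegenerate for almost every $v$, and eventual linear convergence is a standard consequence. Drusvyatskiy, Ioffe and Lewis [8] developed generic nondegeneracy for semialgebraic problems. These qualitative statements do not bound the expected work, which is the subject of the smoothed analysis of Spielman and Teng [16]. Cortild and Cartis [7] recently studied smoothed complexity in continuous optimization, including linear CG on perturbed quadratics.

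Motivated by these works, we strengthen the convergence theorems of [1] without changing the algorithm. Assume bounded iterates and a $p$-integrable Lipschitz modulus, with $p\ge n$ (Wolfe) or $p\ge n+1$ (Armijo-type).

- Theorem 2.8 holds for every $v$ and contains both theorems of [1]. For the Wolfe search and $n\ge2$, its complexity exponent is $2+\frac{n-2}{p-n+1}$. An analysis through Hölder continuity gives $2+\frac n{p-n}$ for $p>n$ and no bound for $p=n$.
- Theorem 2.9, our main result, gives logarithmic complexity on average over $v$. It also gives R-linear convergence for almost every $v$, a tail bound for the rate, and a bound on the dimension of the set of slow problems.

To our knowledge, these quantitative estimates are new even for steepest descent. They come from counting iterates by the volume of the nearly stationary set, in the spirit of Yomdin's quantitative Sard theory [19].

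Section 2 contains the algorithm and its analysis. Section 3 shows which bounds are sharp, and Section 4 treats a portfolio model.

## 2. Algorithm and theoretical results

We first recall the HTT direction. With $y_{k-1}=g_k-g_{k-1}$, $\lambda>0$ and $0\le\bar t<1$, it is
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\gamma_kg_k,\quad k\ge1, \tag{2.1}$$
where
$$\beta_k=\frac{\|g_k\|^2}{w_k}-\frac{\|g_k\|^2g_k^Td_{k-1}}{w_k^2},\qquad \gamma_k=-t_k\frac{g_k^Td_{k-1}}{w_k},$$
$$w_k=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ d_{k-1}^Ty_{k-1},\ \|g_{k-1}\|^2\},$$
and $t_k$ is the projection of $g_k^T(y_{k-1}-s_{k-1})/\|g_k\|^2$ onto $[0,\bar t]$. The method stops if $g_k=0$.

**Remark 2.1.** We have written $w_k$ in the form described by [1, Remark 2.1] and used in [1, Lemma 2.7]. Apart from Proposition 3.2, our results use the direction only through the next lemma and the fact that $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$. They therefore hold for any $w_k\ge\lambda\|d_{k-1}\|\|g_k\|$.

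**Lemma 2.2** ([1]). *Let $M=1+(1+\bar t)/\lambda+1/\lambda^2$ and $c=3/(4M)$. Then*
$$g_k^Td_k\le-\tfrac34\|g_k\|^2,\qquad \|d_k\|\le M\|g_k\|,\qquad g_k^Td_k\le-c\|g_k\|\|d_k\|. \tag{2.2}$$

*Proof.* The case $k=0$ is clear. Otherwise let $u=g_k^Td_{k-1}/w_k$, so that $|u|\le1/\lambda$ and
$$d_k=-(1+t_ku)g_k+(1-u)\frac{\|g_k\|^2}{w_k}d_{k-1}.$$
This gives the second inequality. It also gives $-g_k^Td_k/\|g_k\|^2=1-(1-t_k)u+u^2\ge3/4$. The third inequality follows from the first two. □

Both line searches of [1] will be treated together. The Wolfe search, with $0<\vartheta<\sigma<1$, accepts any $\alpha_k>0$ such that
$$f_v(x_{k+1})\le f_v(x_k)+\vartheta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$
The Armijo-type search, with $\rho,\vartheta\in(0,1)$, takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that
$$f_v(x_{k+1})\le f_v(x_k)-\vartheta\|s_k\|^2. \tag{2.4}$$
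Under (2.3) put $\nu=0$ and $\eta=(1-\sigma)c/2$. Under (2.4) put $\nu=1$ and $\eta=c/2$.

**Assumption 2.3.** The iterates lie in a nonempty compact set $X$, and $v$ lies in a bounded Borel set $V$.

**Assumption 2.4.** For some $\delta>0$, on $\mathcal H=\{x:\operatorname{dist}(x,X)<\delta\}$ there is a measurable function $L:\mathcal H\to[0,\infty]$ such that
$$\|g(x)-g(y)\|\le L(x)\|x-y\|\quad(x,y\in\mathcal H,\ x\neq y),\qquad \int_{\mathcal H}L^p\,dx<\infty, \tag{2.5}$$
where $n+\nu\le p<\infty$.

**Remark 2.5.** The setting of [1] is the case where $V=\{0\}$, $X$ is the level set and $L$ is constant. Condition (2.5) also holds, for small $\delta$, if $g\in W^{1,p}$ near $X$ with $p>n$. Indeed, after a cutoff, Morrey's inequality lets us take for $L$ a multiple of $(\mathcal M\|Dg\|^{p_0})^{1/p_0}$, where $n<p_0<p$ and $\mathcal M$ is the Hardy–Littlewood maximal operator.

A *run* is a finite or infinite sequence in $X$ generated by HTT for $f_v$, from any starting point and with any admissible step sizes. Define
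$$N_v(\epsilon)=\sup_{\text{runs}}\#\{k:\|g_k\|\ge\epsilon\}.$$
This counts all iterations with a large gradient, including those that occur after the tolerance is first met. Fix $G>0$ with $\|g(x)-v\|\le G$ on $X\times V$, and set
$$L_0=\max\{1,G/\delta\},\qquad \bar L=\max\{L,L_0\},\qquad J=\int_{\mathcal H}\bar L^{n+\nu}dx<\infty.$$
We write $B(x,r)$ for the open ball and $|\cdot|$ for Lebesgue measure. For the rest of this section, Assumptions 2.3 and 2.4 hold, and $C,C_1,c_1$ denote positive constants depending only on $n$ and the parameters of the algorithm.

**Lemma 2.6.** *Suppose that $\|g_k\|\ge\epsilon$, $0<r\le\eta\epsilon$, and $\|g(x)-g(x_k)\|\le\eta\epsilon$ whenever $\|x-x_k\|\le r$. Then*
$$f_v(x_k)-f_v(x_{k+1})\ge c_1\epsilon^{1-\nu}r^{1+\nu}.$$

*Proof.* Under (2.3), Lemma 2.2 gives $(g_{k+1}-g_k)^Td_k\ge2\eta\epsilon\|d_k\|$. Hence $\|s_k\|>r$, and the decrease is at least $\vartheta c\epsilon r$.

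Under (2.4), any trial step $s$ with $\|s\|\le r$ is accepted, because
$$f_v(x_k+s)-f_v(x_k)\le-(c-\eta)\epsilon\|s\|=-\eta\epsilon\|s\|\le-\|s\|^2.$$
The first trial step has length $\|d_k\|\ge3\epsilon/4>r$. Therefore $\|s_k\|\ge\rho r$, and the decrease is at least $\vartheta\rho^2r^2$. □

Next we attach to each iterate a ball adapted to the oscillation of $g$, as in a Whitney decomposition. For $0<\epsilon\le G$, let
$$r(y)=\max\{t\in(0,\eta\epsilon/L_0]:\operatorname{diam}g(B(y,t))\le\eta\epsilon\}.$$
The maximum exists because $g$ is continuous. The function $r$ is 1-Lipschitz, since $B(y',r(y)-\|y-y'\|)\subset B(y,r(y))$. Since $\eta\epsilon/L_0<\delta/2$, condition (2.5) yields
$$r(y)\ge\frac{\eta\epsilon}{2\bar L(y)}\qquad\text{if }\operatorname{dist}(y,X)<\delta/2. \tag{2.6}$$

**Lemma 2.7.** *Let $I$ be a set of indices of a run for which $\epsilon\le\|g_k\|<2\epsilon$. Put $B_k=B(x_k,r(x_k)/2)$ and $U=\bigcup_{k\in I}B_k$. Then $\|g-v\|<3\epsilon$ on $U$, and*
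$$\#I\le C_1\epsilon^{-n}\int_U\bar L^{n+\nu}dy. \tag{2.7}$$

*Proof.* Fix $y\in U$. If $k\in I$ and $y\in B_k$, then
$$\tfrac12r(x_k)<r(y)<\tfrac32r(x_k), \tag{2.8}$$
so $x_k\in B(y,r(y))$. On this ball $\|g-v\|<(2+\eta)\epsilon<3\epsilon$, and so $f_v$ varies there by at most $6\epsilon r(y)$.

Suppose that $y$ belongs to $B_{k_1},\dots,B_{k_m}$, where $k_1<\dots<k_m$ are in $I$. The values $f_v(x_k)$ decrease, so Lemma 2.6 and (2.8) give
$$(m-1)\,c_1\epsilon^{1-\nu}\big(\tfrac23r(y)\big)^{1+\nu}\le f_v(x_{k_1})-f_v(x_{k_m})\le6\epsilon r(y).$$
By (2.6), $m\le C\bar L(y)^\nu$. By (2.6) and (2.8), each of these balls satisfies $|B_{k_i}|^{-1}\le C\epsilon^{-n}\bar L(y)^n$. Therefore
$$\sum_{k\in I}\frac{\mathbf 1_{B_k}(y)}{|B_k|}\le C_1\epsilon^{-n}\bar L(y)^{n+\nu}.$$
Integrating over $U$ proves (2.7). □

We now give the result that holds for every problem.

**Theorem 2.8.** *Let $v\in V$ and $\Delta=\max_Xf_v-\min_Xf_v$. For all $T\ge L_0$ and $\epsilon>0$,*
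$$N_v(\epsilon)\le1+C\,T^{1+\nu}\Delta\,\epsilon^{-2}+C\epsilon^{-n}\int_{\{L>T\}}L^{n+\nu}dx. \tag{2.9}$$
*In particular, $\lim\|g_k\|=0$ along every infinite run. If $n\ge2$ and $\epsilon\le1$, then*
$$N_v(\epsilon)\le1+C\Big(L_0^{1+\nu}\Delta+\int_{\mathcal H}L^pdx\Big)\,\epsilon^{-2-(1+\nu)\frac{n-2}{p-n+1}}. \tag{2.10}$$

*Proof.* We may assume $\epsilon\le G$. Discard the last index if the run is finite, and consider the remaining indices with $\epsilon\le\|g_k\|<2\epsilon$.

If $r(x_k)\ge\eta\epsilon/(3T)$, then Lemma 2.6 gives a decrease of at least $\epsilon^2/(CT^{1+\nu})$. There are at most $CT^{1+\nu}\Delta\epsilon^{-2}$ such indices. For each other index, (2.6) and (2.8) show that $\bar L>T$ on $B_k$, and hence $\bar L=L$ there. Lemma 2.7 bounds the number of these indices by the last term of (2.9).

Apply this argument with $2^i\epsilon\le G$ in place of $\epsilon$, for $i\ge0$. Summing the two geometric series gives (2.9). For (2.10), take $T=L_0\epsilon^{-(n-2)/(p-n+1)}$ and use $\int_{\{L>T\}}L^{n+\nu}\le T^{n+\nu-p}\int_{\mathcal H}L^p$. □

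For constant $L$, the choice $T=\bar L$ recovers the known order $\epsilon^{-2}$. Our main theorem shows that almost all problems (1.1) are solved much faster.

**Theorem 2.9.** *The following statements hold for either line search.*

(a) *For $0<\epsilon\le G$, with the integral understood as an upper integral,*
$$\int_VN_v(\epsilon)\,dv\le CJ\log_2(2G/\epsilon).$$
*Thus, if $v$ is random in $V$ with density at most $P$, the expected number of iterations with $\|g_k\|\ge\epsilon$ is at most $CPJ\log_2(2G/\epsilon)$. The starting point and step sizes may depend on $v$.*

(b) *There is a Borel function $K:V\to(0,\infty]$ such that $|\{K>t\}|\le CJ/t$ for all $t>0$, and*
$$N_v(\epsilon)\le K(v)\log_2(2G/\epsilon)\qquad(v\in V,\ 0<\epsilon\le G).$$

(c) *For almost every $v\in V$, every infinite run converges to a stationary point $x^*$ of $f_v$, and*
$$\|x_k-x^*\|+\|g_k\|=O\big(2^{-k/K(v)}\big),\qquad K(v)<\infty.$$
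*The implied constant may depend on the run.*

(d) *For $0<q<n$, the set*
$$E_q=\{v\in V:\limsup_{\epsilon\to0}\epsilon^qN_v(\epsilon)=\infty\}$$
*has $(n-q)$-dimensional Hausdorff measure zero. For all $v$ outside a set of Hausdorff dimension at most $n-1$, every run satisfies $\sum\|g_k\|<\infty$ and, under (2.4), also $\sum\|s_k\|<\infty$.*

*Proof.* Define a Borel measure of total mass $J$ by
$$\mu(S)=\int_{\mathcal H\cap g^{-1}(S)}\bar L^{n+\nu}dx.$$
It depends neither on $v$ nor on the run. Put $\epsilon_i=2^i\epsilon$. Lemma 2.7 gives
$$N_v(\epsilon)\le C_1\sum_{i\ge0,\ \epsilon_i\le G}\epsilon_i^{-n}\mu(B(v,3\epsilon_i)), \tag{2.11}$$
and the sum has at most $\log_2(2G/\epsilon)$ terms.

*Part (a).* By Fubini's theorem, $\int_{\mathbb R^n}\mu(B(v,r))\,dv=J|B(0,r)|$. Now integrate (2.11).

*Parts (b) and (d).* We use the covering argument behind the Hardy–Littlewood inequality. For $0<s\le n$ and $t>0$, let $S_{s,t}$ be the set of $v$ such that $\mu(B(v,r))>tr^s$ for some $r>0$. These radii are less than $(J/t)^{1/s}$. By the $5r$-covering lemma [14], there are countably many disjoint balls $B(v_i,r_i)$ of this kind whose fivefold enlargements cover $S_{s,t}$. Disjointness gives
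$$\sum_ir_i^s\le J/t. \tag{2.12}$$
Set
$$K(v)=C_1\sup_{r>0}r^{-n}\mu(B(v,3r)).$$
This function is lower semicontinuous, and (b) follows from (2.11) and (2.12) with $s=n$.

Now let $s=n-q$. If $v\notin S_{s,t}$ for some $t$, then (2.11) gives $N_v(\epsilon)=O(\epsilon^{-q})$. So $E_q\subset\bigcap_tS_{s,t}$, which has $s$-dimensional measure zero by (2.12).

The set $\bigcap_{0<q<1}E_q$ therefore has dimension at most $n-1$. Outside it, $\sum\|g_k\|\le\int_0^GN_v(\epsilon)\,d\epsilon<\infty$. Under (2.4) we also have $\|s_k\|\le M\|g_k\|$. This proves (d).

*Part (c).* Stepanov's theorem [9, 3.1.9] states that a map $g$ is differentiable at almost every point $x$ where $\limsup_{y\to x}\|g(y)-g(x)\|/\|y-x\|<\infty$. Hence the set $Z\subset\mathcal H$ where $g$ is not differentiable is null.

For a closed cube $Q\subset\mathcal H$ and any $x\in Q$, the set $g(Q)$ lies within distance $L(x)\operatorname{diam}Q$ of $g(x)$. Averaging over $x$ gives $|g(Q)|\le C\int_QL^n$. The same bound follows for open subsets of $\mathcal H$ by decomposing them into cubes. Since $L^n$ is integrable, $g(Z)$ is null.

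Fix $v\notin g(Z)$ with $K(v)<\infty$. Let $z\in X$ satisfy $g(z)=v$, and put $A=Dg(z)$. We claim that $A$ is nonsingular. Suppose that $Ae=0$ for a unit vector $e$. For any fixed $T$ and all small $r$, the cylinder
$$\{z+te+y:\ |t|\le Tr,\ y\perp e,\ \|y\|\le r/(1+\|A\|)\}$$
lies in $\mathcal H$ and is mapped by $g$ into $B(v,3r)$. Its volume is a fixed positive multiple of $Tr^n$. Since $\bar L\ge1$ and $T$ is arbitrary, this contradicts $K(v)<\infty$.

The stationary points of $f_v$ in $X$ are thus isolated, and so finite in number. Near each such point $z$,
$$\|x-z\|\le C'\|g(x)-v\|,\qquad |f_v(x)-f_v(z)|\le C'\|g(x)-v\|^2. \tag{2.13}$$
Here and below, $C'\ge1$ may depend on the problem and the run.

Consider an infinite run and put $\Delta_k=f_v(x_k)-\lim_if_v(x_i)$. By Theorem 2.8 its accumulation points are stationary, and $f_v$ takes its limiting value at each of them. So (2.13) gives $\Delta_k\le C'\|g_k\|^2$ for large $k$.

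For the reverse bound, let $z$ be an accumulation point nearest to $x_k$, and put $r=\eta\|g_k\|/(1+2\|Dg(z)\|)$. Differentiability at $z$ and (2.13) give
$$\|g(x)-g(x_k)\|\le\|Dg(z)\|r+o(\|g_k\|)\le\eta\|g_k\|\qquad(\|x-x_k\|\le r)$$
for large $k$. Lemma 2.6 with $\epsilon=\|g_k\|$ then yields $\Delta_k\ge\|g_k\|^2/C'$.

Since $\Delta_k$ decreases, $\|g_k\|\le C'\|g_i\|$ whenever $k\ge i$ and $i$ is large. After enlarging $C'$, this holds for all $k\ge i\ge0$. Part (b) now gives
$$k+1\le N_v(\|g_k\|/C')\le K(v)\log_2(2GC'/\|g_k\|),$$
so $\|g_k\|=O(2^{-k/K(v)})$.

Finally, $\|s_k\|=O(\|g_k\|)$. Under (2.4) this follows from (2.2), and under (2.3) it follows from $\vartheta c\|g_k\|\|s_k\|\le\Delta_k$. Summing the steps completes the proof. □

**Remark 2.10.** Theorem 2.9 concerns $f_v$, and a prescribed vector such as $v=0$ may be exceptional. Theorem 2.8 still applies in that case. We do not claim that $x^*$ is a minimizer.

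## 3. Test functions and sharpness

This section tests the bounds on explicit functions. Constants may now also depend on the fixed parameters of each example. The lower bounds concern $N_v$, so the starting point may depend on $v$ and $\epsilon$. In Propositions 3.1 and 3.4, adding $(\|x\|-R)_+^2$ with large $R$ makes all level sets bounded without affecting the argument.

Fix a smooth function $\chi$, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. We use the following estimate several times. Suppose that $\nabla\phi$ is Lipschitz, $\|\nabla\phi\|\le S$, and $\|\nabla^2\phi(x)\|\le S/\max\{\|x-z\|,h\}$ almost everywhere. Then
$$\|\nabla\phi(x)-\nabla\phi(y)\|\le\frac{4S\|x-y\|}{\max\{\|x-z\|,h\}}. \tag{3.1}$$
Indeed, use the gradient bound if $\|x-y\|$ is at least half the denominator, and the Hessian bound otherwise. In a sum of functions with disjoint supports, at most two terms contribute to such a difference.

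**Proposition 3.1.** *Consider the search (2.4) and $V=[0,1]^n$. There are problems with a constant $L$, with $L$, $G$ and $\delta$ fixed and $J$ arbitrarily large, for which $N_v(\epsilon)\ge C^{-1}J\log(1/\epsilon)$ for all $v\in V$ and all small $\epsilon$.*

*Proof.* Let $m\ge2M$ be an integer and $R=\sqrt n+2$. Take points $z_1,\dots,z_m$ at mutual distances at least $4R$. For $x=(x',t)\in\mathbb R^{n-1}\times\mathbb R$, define
$$P_i(x)=\frac{\|x'\|^2}2+\frac{t^2}{2m}+\frac{it}m,\qquad f(x)=\sum_{i=1}^m\chi\Big(\frac{x-z_i}{2R}\Big)P_i(x-z_i).$$
Let $X$ be the union of the closed balls of radius $R$ about the $z_i$, and let $\delta=1$. Then $L$ and $G$ can be chosen independently of $m$, and $J$ is comparable to $m$.

Given $v=(v',v_n)$, choose $i$ with $|mv_n-i|\le1$ and put $z=z_i+(v',mv_n-i)$. Then $\nabla f_v(z+te_n)=te_n/m$ for $0\le t\le1$, where $e_n$ is the last coordinate vector. By (2.2) and $\alpha_k\le1$, the run from $z+e_n$ stays on this segment and satisfies
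$$\|g_k\|\ge m^{-1}(1-M/m)^k\ge m^{-1}\exp(-2Mk/m).$$
Hence $N_v(\epsilon)\ge\frac m{4M}\log(1/\epsilon)$ for $\epsilon\le m^{-2}$. □

Thus both the logarithm and the factor $J$ are needed in Theorem 2.9(a) and (b). A ball of radius $D$ holds a number of points $z_i$ of order $D^n$, so the $n$-th power of the size of the region cannot be avoided.

**Proposition 3.2.** *Under (2.3), for $2\le n<p<\infty$, the exponent in (2.10) cannot be reduced.*

*Proof.* For small $\epsilon$, put $N=\lceil\epsilon^{-(2p-n)/(p-n+1)}\rceil$ and $r=1/(N\epsilon)\le\epsilon$. The exponent in $N$ is that of (2.10) with $\nu=0$.

We construct a run in the plane of the coordinate vectors $e_1,e_2$. Let $x_0=0$, $g_0=-\epsilon e_1$ and $s_k=rd_k/\|d_k\|$. For $k\ge1$, take $g_k\perp d_{k-1}$ with $\|g_k\|=\epsilon$, and define $d_k$ by (2.1). Inductively,
$$g_k^Td_k=-\epsilon^2,\qquad \|d_k\|\ge\epsilon,\qquad w_k=\max\{\lambda\epsilon\|d_{k-1}\|,\epsilon^2\}.$$
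The angle between $d_{k-1}$ and $d_k$ is therefore at most $\psi=\arctan\max\{\lambda,1\}$. Choose the sign of $g_k$ so that the direction turns towards $e_1$ (either way if it points along $e_1$). Every $d_k$ then makes an angle of at most $\psi$ with $e_1$, so $e_1^Ts_k\ge r\cos\psi$.

Put $A=1/\cos\psi$ and $h=r/(2A)$. The balls $B(x_k,h)$ are disjoint. Define
$$f(x)=-A\epsilon e_1^Tx+\sum_{k=0}^N\chi\Big(\frac{x-x_k}h\Big)(g_k+A\epsilon e_1)^T(x-x_k)+\epsilon^2\big(\|x\|-2/\epsilon\big)_+^2.$$
Then $\nabla f(x_k)=g_k$, $g_{k+1}^Td_k=0$, and $f(x_k)-f(x_{k+1})\ge\epsilon r\ge|g_k^Ts_k|$. So (2.3) holds with $v=0$, and $N_0(\epsilon)\ge N$.

Let $X=\{f\le0\}$, $V=\{0\}$ and $\delta=1$. Then $X\subset B(0,C/\epsilon)$ and $\Delta\le C$. We may take $G=C\epsilon$, so $L_0=1$. By (3.1), we may take
$$L(x)=2\epsilon^2+C\epsilon\max_k\big(\max\{\|x-x_k\|,h\}\big)^{-1}.$$
This gives $\int_{\mathcal H}L^p\le C\epsilon^{2p-n}+CN\epsilon^pr^{n-p}\le C$. The coefficient in (2.10) is thus bounded independently of $\epsilon$. □

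To test Theorem 2.9(d) with Lipschitz gradients, we need a long valley in a small region. The idea of following a fractal arc comes from Whitney [17].

**Lemma 3.3.** *Let $1<\theta<2$. There are $c_0,C_0>0$ with the following property. For $h>0$ and $R\ge C_0h$, there exist a point $x_0$ and a function $\phi$ on $\mathbb R^2$, supported in $B(0,R)$, whose gradient is $C_0$-Lipschitz. Suppose that $\|u\|\le c_0h$ and that a sequence starting at $x_0$ satisfies*
$$g_k^Ts_k\le-c\|g_k\|\|s_k\|,\qquad\|s_k\|\le M\|g_k\|,\qquad g_k=\nabla\phi(x_k)+u,$$
*while it remains in $B(0,R)$. Then $x_k\in B(0,R)$ and $\|g_k\|\ge c_0h$ for all $k\le c_0(R/h)^\theta$.*

*Proof.* The scaling $\phi\mapsto h^2\phi(\cdot/h)$ reduces the claim to $h=1$. Let $D$ be a small fixed multiple of $R$. It is large when $C_0$ is large.

The interval $[0,1]$ with the metric $|t-t'|^{1/\theta}$ has a bi-Lipschitz embedding in the plane [3]. After rescaling, we get $\Gamma_0:[0,D^\theta]\to\mathbb R^2$ with $\Gamma_0(0)=0$ such that $\|\Gamma_0(t)-\Gamma_0(t')\|$ is comparable to $|t-t'|^{1/\theta}$, uniformly in $D$.

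The closed unit lattice squares that meet a given subarc form a family connected through common sides. Among the squares meeting $\Gamma_0$, choose a shortest such chain $Q_1,\dots,Q_m$ joining its two endpoints. Points of $\Gamma_0$ in the same or adjacent squares have parameters differing by at most $C$, so $m\ge D^\theta/C$. A subarc of parameter length $t$ meets at most $C(1+t)$ squares. Minimality of the chain therefore gives
$$|i-j|\le C(1+\operatorname{dist}(Q_i,Q_j))^\theta. \tag{3.2}$$

In each of $Q_2,\dots,Q_{m-1}$, join the midpoints of the entry and exit sides. Use a segment, or a copy of one fixed smooth corner arc inside the square that is straight and perpendicular to the sides near its ends. This produces a smooth simple curve $\Gamma$, parametrized by arc length on $[0,\ell]$, with $\ell\ge D^\theta/C$.

Only two shapes occur. Hence, for an absolute constant $\varrho\in(0,1/4)$, the formula $x=\Gamma(t)+\zeta\Gamma'(t)^\perp$ defines coordinates on the tube $|\zeta|\le2\varrho$. Their second derivatives are uniformly bounded, and
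$$\|\nabla\zeta\|=1,\qquad\nabla\zeta\perp\nabla t,\qquad\tfrac12\le\|\nabla t\|\le2.$$
On $U=\{1\le t\le\ell-1,\ |\zeta|\le\varrho\}$, put $\phi=\kappa(A\zeta^2-t)$, with $A$ and $\kappa$ chosen below. For $x,y\in U$,
$$|\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)|\le C\|x-y\|^2,\qquad\|\nabla\phi(x)-\nabla\phi(y)\|\le C\|x-y\|.$$
For $\|x-y\|\le\varrho$ this is Taylor's theorem. Otherwise it follows from (3.2), $\theta<2$ and the boundedness of $\nabla\phi$.

By the $C^{1,1}$ Whitney extension theorem (see [11]), values and gradients satisfying these two inequalities extend to a function on $\mathbb R^2$ whose gradient has Lipschitz constant at most an absolute multiple of $C$. Our choice of $D$ ensures $U\subset B(0,R/2)$. On $B(0,R)$ the extension is $O(R^2)$ and its gradient is $O(R)$. Multiplying it by $\chi(\cdot/R)$ thus preserves a uniform Lipschitz bound for the gradient.

Let $\|u\|\le\kappa/4$. At $x_k\in U$ we have $g_k=2\kappa A\zeta\nabla\zeta-\kappa\nabla t+u$, so
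$$\kappa/4\le\|g_k\|\le\kappa(2A\varrho+3).$$
Choose $A$, independently of $\kappa$, so large that $g_k/\|g_k\|$ is within $c/2$ of $\operatorname{sgn}(\zeta)\nabla\zeta$ whenever $|\zeta|\ge\varrho/2$. At such points, $\operatorname{sgn}(\zeta)\nabla\zeta^Ts_k\le-c\|s_k\|/2$. Then choose $\kappa$ so small that $\|s_k\|\le\varrho/2$ and the Taylor remainder of $\zeta$ along $s_k$ is at most $c\|s_k\|/2$.

With these choices, $|\zeta|$ cannot increase when $|\zeta|\ge\varrho/2$. Each step from $U$ therefore preserves $|\zeta|\le\varrho$, and it changes $t$ by less than 1. Starting at $x_0=\Gamma(\ell/2)$, we get $x_k\in U$ for $k\le\ell/2-1$. □

**Proposition 3.4.** *Let $X=V=[-1,1]^n$.*

(a) *Consider (2.4) with $n\ge2$. For $0<q<2$, there are functions with Lipschitz gradient for which $\dim E_q$ is arbitrarily close to $n-q$.*

(b) *Consider (2.3). For $0<q<n$, there are $C^1$ functions satisfying (2.5) with $p=n$ for which $\dim E_q$ is arbitrarily close to $n-q$.*

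(c) *Consider (2.3). For $0<p<n$ and any positive integers $k_1,k_2,\dots$, there is a $C^1$ function satisfying (2.5) such that $N_v(2^{-m})\ge k_m$ for all $m\ge1$ and all $v\in V$.*

*Proof.* We use a nested construction of the kind familiar from counterexamples to Lusin's condition (N); see Malý and Martio [13].

Fix $0<a<1/2$ and $0<b\le1/2$. For a word $\omega=(\xi_1,\dots,\xi_m)$ with $m\ge1$ and $\xi_i\in\{-1,1\}^n$, put
$$z_\omega=\tfrac12\sum_{i=1}^ma^{i-1}\xi_i,\qquad v_\omega=\sum_{i=1}^mb^i\xi_i,\qquad R_m=(\tfrac12-a)a^m.$$
The cubes $z_\omega+a^m(-1,1)^n$ of one level are disjoint. The $2^n$ children of such a cube lie in $z_\omega+a^m[-\frac12-a,\frac12+a]^n$ and avoid the ball $B_\omega=B(z_\omega,R_m)$. In particular, all the balls $B_\omega$ are disjoint.

Take a smooth $\tilde\chi$, supported in $(-1,1)^n$ and equal to 1 on $[-\frac12-a,\frac12+a]^n$. Define
$$F(x)=\sum_{m\ge1}\ \sum_{|\omega|=m}b^m\,\tilde\chi\Big(\frac{x-z_\omega}{a^m}\Big)\,\xi_m^T(x-z_\omega).$$
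The sum at level $m$ has gradient $O(b^m)$ and Hessian $O((b/a)^m)$. So $F\in C^1$, and $\nabla F$ is Lipschitz if $b<a$. On $B_\omega$ we have $\nabla F=v_\omega$.

The self-similar set $E=\{\sum_{i\ge1}b^i\xi_i\}$ has Hausdorff dimension $s=n\log2/\log(1/b)$ [14], and it equals $V$ when $b=1/2$. For each $v\in E$ and each $m$, some word of length $m$ satisfies
$$\|v_\omega-v\|\le\sqrt n\,b^m. \tag{3.3}$$
In each part we take
$$f(x)=F(x)+\sum_m\sum_{|\omega|=m}\phi_m(x-z_\omega),$$
with $\phi_m$ supported in $B(0,R_m)$. In coordinates centred at $z_\omega$, the function $f_v$ equals $\phi_m(x)+u^Tx$ on $B_\omega$, up to a constant, where $u=v_\omega-v$.

*Part (a).* First let $n=2$, $0<s<2-q$ and $b=2^{-2/s}$. Since $(2b)^{-2}=b^{s-2}>b^{-q}$, we can choose $a\in(b,1/2)$ and $\theta\in(1,2)$ with $(a/b)^\theta>b^{-q}$. For large $m$, take $\phi_m$ from Lemma 3.3 with $R=R_m$ and $h=\sqrt2\,b^m/c_0$. Set the other $\phi_m$ to zero.

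Then $\nabla f$ is Lipschitz. By (2.2), (3.3) and $\alpha_k\le1$, the lemma gives $N_v(b^m)\ge C^{-1}(a/b)^{\theta m}$ for $v\in E$ and large $m$. Hence $E\subset E_q$.

For $n>2$, add $\|x'\|^2/2$ in the remaining variables and start at $x'=v'$. These variables never move. So $E_q$ contains $E\times[-1,1]^{n-2}$, which has dimension $s+n-2$.

*A construction for parts (b) and (c).* Given positive integers $k_m$, put
$$\tau=(1-\vartheta)/4,\qquad h_m=\tau^{k_m}R_m/4,\qquad S_m=2\sqrt n\,b^m.$$
Let $H_m(t)=t$ for $t\ge h_m$, and $H_m(t)=(t^2+h_m^2)/(2h_m)$ otherwise. Take
$$\phi_m(x)=S_m\,\chi(x/R_m)H_m(\|x\|).$$
Its gradient is $O(b^m)$, so $f\in C^1$. Estimate (3.1) applies to $\phi_m$ with $S=Cb^m$ and $h=h_m$.

Let $v\in E$ and choose $\omega$ by (3.3). In the centred coordinates, consider a line through $0$ containing $u$. At its points with $h_m\le\|x\|\le R_m/4$, the gradient of $f_v$ is parallel to the line, points away from $0$, and has norm in $[S_m/2,3S_m/2]$.

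Start on this line with $\|x_0\|=R_m/4$. Every HTT direction points along the line towards $0$, so we may try $x_{k+1}=-\tau x_k$ for $k<k_m$. Then $g_{k+1}^Td_k>0$, and
$$\begin{aligned}f_v(x_k)-f_v(x_{k+1})&=(\|g_k\|-\tau\|g_{k+1}\|)\|x_k\|\ge(1-3\tau)\|g_k\|\|x_k\|\\&\ge\vartheta(1+\tau)\|g_k\|\|x_k\|=\vartheta|g_k^Ts_k|.\end{aligned}$$
These are Wolfe steps, and therefore
$$N_v(b^m)\ge k_m\qquad(v\in E). \tag{3.4}$$

*Part (b).* Let $0<s<n-q$, $b=2^{-n/s}$, $a\in(b,1/2)$ and $k_m=\lceil mb^{-qm}\rceil$. By (3.4), $E\subset E_q$. Since $b<a$, estimate (3.1) lets us take $L=C$ outside the balls $B_\omega$, and
$$L(x)=C+\frac{Cb^m}{\max\{\|x-z_\omega\|,h_m\}}\qquad\text{on }B_\omega.$$
Since $\log(R_m/h_m)\le Ck_m$ and $2^n=b^{-s}$,
$$\int_{\mathcal H}L^n\le C+C\sum_m2^{nm}b^{nm}k_m=C+C\sum_mb^{(n-s)m}k_m<\infty.$$

*Part (c).* Take $b=1/2$, and choose $a$ so small that $2^na^{n-p}<1$. Then (3.4) is the required lower bound.

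Let $Y$ be the set of all centres $z_\omega$. Applying (3.1) at each level of $f$ and summing, we may take $L(x)=C/\operatorname{dist}(x,Y)$. The set $Y$ is covered by $C2^{nm}$ balls of radius $\sqrt n\,a^m$, so $|\{\operatorname{dist}(\cdot,Y)<a^m\}|\le C(2a)^{nm}$. Hence
$$\int_{\mathcal H}L^p\le C+C\sum_m(2^na^{n-p})^m<\infty.\qquad\square$$

Part (b) shows that $E_q$ can be nonempty for every $q<n$. So the Wolfe exponent in (2.10) is also optimal at $p=n$, where it equals $n$.

## 4. Application in portfolio selection

The model in [1] minimizes the variance of a portfolio. We add estimated returns and a possibly nonconvex cost. For $n+1$ assets with weights $\pi$, consider
$$\min\ \pi^T\Sigma\pi+\Psi(\pi)-\hat r^T\pi\qquad\text{subject to}\quad\sum_{i=1}^{n+1}\pi_i=1. \tag{4.1}$$
Substituting $\pi(x)=(x_1,\dots,x_n,1-\sum_ix_i)$ gives (1.1), up to a constant, with
$$f(x)=\pi(x)^T\Sigma\pi(x)+\Psi(\pi(x)),\qquad v_i=\hat r_i-\hat r_{n+1}.$$
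In this model, estimation error in the returns makes $v$ random.

**Corollary 4.1.** *Let $\Sigma$ be a fixed positive definite matrix. Let $\Psi$ be fixed, bounded below, and have a locally Lipschitz gradient. Suppose that $v$ has a bounded density with bounded support, and that $x_0$ lies in a fixed bounded set. Then, under either line search, HTT almost surely stops at a stationary portfolio or converges to one R-linearly. The expected number of iterations with $\|g_k\|\ge\epsilon$ is $O(\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Since $\|\pi(x)\|\ge\|x\|$, the function $f$ grows at least quadratically. All the level sets $\{f_v\le f_v(x_0)\}$ therefore lie in one closed ball $X$. The gradient is Lipschitz on a neighborhood of $X$, so Theorem 2.9(a) and (c) apply. □

## 5. Conclusions

For bounded iterates and a sufficiently integrable Lipschitz modulus, HTT has polynomial complexity for every linear term. It converges R-linearly for almost every linear term, and its complexity averaged over a bounded set of linear terms is logarithmic.

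Under the Wolfe search, the threshold $p=n$, the dimension bound $n-q$ (at $p=n$) and the worst-case exponent (for $n\ge2$) are optimal. Under the Armijo-type search, functions with Lipschitz gradient already show the optimality of the order $J\log(1/\epsilon)$ and, for $n\ge2$ and $0<q<2$, of the dimension bound. We have not determined whether the condition $p\ge n+1$ or the exponent in (2.10) is optimal for the Armijo-type search.
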